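# For Matrix Recovery, a Single Extremal Argument Shows That RRIP and RUBP Imply the Rank Robust Null Space Property

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ranjan and Vidyasagar state that the Rank Robust Null Space Property (RRNSP) follows from the Rank Restricted Isometry Property (RRIP) with $\delta_{tk}<\sqrt{(t-1)/t}$, and also from the Robust Uniform Boundedness Property (RUBP) with $C_2/C_1<\sqrt t$. Existing arguments reach these thresholds by writing a vector as a convex combination of sparse vectors. In this paper, both implications are derived from one short lemma that uses no decomposition. We maximize a ratio over sparse vectors and find, by differentiating, that the sparsity constraint is slack at the maximizer. The argument needs only calculus and linear algebra. It also gives smaller constants, and it extends the second implication from $t\ge2$ to all $t>1$.**

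## I. Introduction

### A. Overview

Nuclear norm minimization recovers a nearly low-rank matrix from noisy linear measurements whenever the measurement map has the RRNSP. This property concerns all matrices, whereas the RRIP and the RUBP concern only matrices of low rank. The two theorems of Ranjan and Vidyasagar [1] pass from the low-rank conditions to the RRNSP.

The usual way to make this passage is to break an arbitrary matrix into low-rank pieces. We show instead that the worst case of the desired inequality already has low rank, so that the hypothesis applies to it directly.

### B. Problem Formulation

Let $\mathcal A:\mathbb R^{n_r\times n_c}\to\mathbb R^m$ be linear, let $n=\min\{n_r,n_c\}$, and fix an integer $k$ with $1\le k\le n$. The singular values of $X$ are $\sigma_1(X)\ge\dots\ge\sigma_n(X)$, and $\|X\|_F$ is its Frobenius norm. The set of matrices of rank at most $s$ is $\mathcal M(s)$. For a vector $x$ and an index set $T$, the vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. The coordinate vectors are $e_1,\dots,e_n$.

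We seek constants $\rho\in[0,1)$ and $\tau\ge0$ such that

$$\sum_{i\le k}\sigma_i(X)\le\rho\sum_{i>k}\sigma_i(X)+\tau\|\mathcal A(X)\|_2,\qquad\forall X\in\mathbb R^{n_r\times n_c}.\tag{1}$$

This inequality remains true if either constant is increased.

## II. Literature Review

We first recall the three properties.

*Definition 1:* The map $\mathcal A$ has the **RRIP** of rank $s$ with constant $\delta\ge0$ if

$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_F^2,\qquad\forall X\in\mathcal M(s).$$

*Definition 2:* The map $\mathcal A$ has the **RRNSP** of rank $k$ with constants $\rho\in[0,1)$ and $\tau\ge0$ if (1) holds.

*Definition 3:* The map $\mathcal A$ has the **RUBP** of order $s$ with constants $0<C_1\le C_2$ if

$$C_1\|X\|_F\le\|\mathcal A(X)\|_1/m\le C_2\|X\|_F,\qquad\forall X\in\mathcal M(s).$$

As in [2], [3], a rank or order $tk$ that is not an integer means $\lceil tk\rceil$.

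The threshold $\sqrt{(t-1)/t}$ is due to Cai and Zhang [2]. Their proof has four stages:

1. The tail of a vector is split into large and small entries.
2. The small part is written as a convex combination of sparse vectors, using a polytope lemma proved by induction.
3. Restricted isometry inequalities are averaged over this combination, through a quadratic identity with a tuned parameter.
4. The resulting quadratic inequality is solved.

Ranjan and Vidyasagar adapted this method in [3] to obtain the robust null space property for vectors, and [1] refers to [3] for the details behind its first theorem. The recent treatment by R. Y. Zhang [4] also uses the polytope lemma, in probabilistic form, and averages pairs of restricted isometry inequalities. The constant $\rho_1$ of Theorem 1 below already appears in the head–tail analysis of [4] for $t\ge4/3$.

The RUBP was introduced in [5], where the polytope lemma is used to prove recovery at order $tk$ when $t\ge2$ is an integer and $C_2/C_1<\sqrt t$. Robust null space properties are derived from conditions of this type by Li and Chen [6] and, for vectors, by Foucart [7, Proposition 4]. Both require a higher order than [1].

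Several ideas in our proof come from earlier work. The reduction from matrices to vectors is that of Oymak et al. [8]. The vector $w$ that we construct is a dual certificate; Candès and Tao [9] built such certificates by iteration, under a more restrictive isometry condition. Bounding the sparsity or rank of an optimizer through its optimality conditions is familiar for the LASSO [7], [10], [11]. The principle that a restricted optimizer with rank to spare is globally optimal is familiar from low-rank optimization [12]. Finally, (8) below is the classical Kantorovich inequality. We are not aware of an earlier proof of either threshold along these lines. No result from these references is assumed in the proofs.

## III. Our Contribution

### A. RRIP implies the RRNSP

For $t>1$, the constants used in [1] are $v=\sqrt{t(t-1)}-(t-1)$ and

$$a=\left[v(1-v)-\delta(\tfrac12-v+v^2)\right]^{1/2},\qquad b=v(1-v)\sqrt{1+\delta},\qquad c=\left[\frac{\delta v^2}{2(t-1)}\right]^{1/2}.$$

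They are needed here only for comparison.

*Theorem 1:* Let $t>1$, and let $\mathcal A$ have the RRIP of rank $tk$ with constant $\delta<\sqrt{(t-1)/t}$. Then $\mathcal A$ has the RRNSP of rank $k$ with

$$\rho_1=\frac{\delta}{\sqrt{(t-1)(1-\delta^2)}},\qquad\tau_1=\sqrt{\frac{k}{1-\delta}}.$$

These constants satisfy

$$\rho_1\le c/a<1,\qquad\tau_1\le b\sqrt k/a^2.\tag{2}$$

In particular, [1, Theorem 1] holds with its stated constants.

### B. RUBP implies the RRNSP

*Theorem 2:* Let $t>1$, and let $\mathcal A$ have the RUBP of order $tk$ with $\gamma:=C_2/C_1<\sqrt t$. Then $\mathcal A$ has the RRNSP of rank $k$ with

$$\rho_2=\sqrt{\frac{\gamma^2-1}{t-1}}<\frac{\gamma}{\sqrt t},\qquad\tau_2=\frac{\sqrt{k/m}}{C_1}.$$

In particular, [1, Theorem 2] holds with its stated constants.

## IV. Proofs

Throughout this section, $t>1$ and $s=\lceil tk\rceil$.

### A. The extremal argument

If a seminorm $f$ is differentiable at $z$, then letting $\epsilon\downarrow0$ in $f(z+\epsilon x)\le f(z)+\epsilon f(x)$ gives

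$$\langle\nabla f(z),x\rangle\le f(x),\qquad\forall x.\tag{3}$$

*Lemma 1:* Let $f$ be a seminorm on $\mathbb R^n$ that is differentiable wherever it is nonzero. Let $C>0$ and $\kappa\ge1$. Suppose that, whenever $|T|\le s$ and $z\ne0$ is supported in $T$,

$$f(z)\ge C\|z\|_2,\qquad\|z\|_2\,\|(\nabla f(z))_T\|_2\le\kappa f(z).\tag{4}$$

Then, for every $\rho\ge\sqrt{(\kappa^2-1)/(t-1)}$,

$$\Phi(x):=\sum_{i\le k}x_i-\rho\sum_{i>k}|x_i|\le\frac{\sqrt k}{C}f(x),\qquad\forall x\in\mathbb R^n.\tag{5}$$

*Proof:* By continuity in $\rho$, we may assume that $\rho^2(t-1)>\kappa^2-1$.

Let $K$ be the set of nonzero vectors with at most $s-k$ nonzero entries beyond position $k$. On $K$, the ratio $\Phi/f$ is continuous and invariant under positive scaling. The unit vectors of $K$ form a compact set, so the ratio attains its maximum $\lambda$ at some $z\in K$. Since $\Phi(e_1)=1$, we have $\lambda>0$. By the Cauchy–Schwarz inequality,

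$$\lambda f(z)=\Phi(z)\le\sqrt k\,\|z\|_2.\tag{6}$$

Put $w=\lambda\nabla f(z)$ and $T=\{1,\dots,k\}\cup\operatorname{supp}(z)$, so that $|T|\le s$.

The function $\lambda f-\Phi$ is nonnegative on $K$ and vanishes at $z$. A small change in a coordinate $i\in T$ keeps $z$ in $K$, so the corresponding partial derivative is zero. That is, $w_i=1$ for $i\le k$, and $w_i=-\rho\operatorname{sign}(z_i)$ for the other $i\in T$. By (4) and (6),

$$k+\rho^2(|T|-k)=\|w_T\|_2^2\le\left(\frac{\kappa\lambda f(z)}{\|z\|_2}\right)^2\le\kappa^2k.\tag{7}$$

By the choice of $\rho$, this gives $|T|<tk\le s$.

There is therefore room for one more nonzero entry: $z+\epsilon e_i\in K$ for every $i\notin T$ and every real $\epsilon$. Hence

$$0\le(\lambda f-\Phi)(z+\epsilon e_i)=\epsilon w_i+\rho|\epsilon|+o(\epsilon),$$

which forces $|w_i|\le\rho$. We now have $w_i=1$ for all $i\le k$ and $|w_i|\le\rho$ for all $i>k$. Together with (3), this yields

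$$\Phi(x)\le\langle w,x\rangle\le\lambda f(x),\qquad\forall x\in\mathbb R^n.$$

Finally, $\lambda\le\sqrt k/C$ by (4) and (6). $\square$

To apply the lemma, fix a matrix $X$ with singular value decomposition $X=U\operatorname{diag}(\sigma)V^\top$, where $U$ and $V$ have $n$ orthonormal columns. Define $A\in\mathbb R^{m\times n}$ by

$$Az=\mathcal A\big(U\operatorname{diag}(z)V^\top\big).$$

Then $A\sigma=\mathcal A(X)$. The matrix $U\operatorname{diag}(z)V^\top$ has rank $|\operatorname{supp}(z)|$ and Frobenius norm $\|z\|_2$. Thus $A$ inherits the bounds of Definition 1 or Definition 3 on vectors with at most $s$ nonzero entries. It remains to check (4) in each case.

### B. Proof of Theorem 1

Take $f(z)=\|Az\|_2$, so that $\nabla f(z)=A^\top Az/f(z)$. For $T$ and $z$ as in (4), put $g=(A^\top Az)_T$.

By the RRIP, the $T\times T$ block of the symmetric matrix $A^\top A-I$ has spectral norm at most $\delta$. Hence $\|g-z\|_2^2\le\delta^2\|z\|_2^2$. Expanding, and using $\langle g,z\rangle=f(z)^2$, gives

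$$2f(z)^2\ge\|g\|_2^2+(1-\delta^2)\|z\|_2^2\ge2\sqrt{1-\delta^2}\,\|g\|_2\|z\|_2.\tag{8}$$

So (4) holds with $C=\sqrt{1-\delta}$ and $\kappa=1/\sqrt{1-\delta^2}$. Taking $x=\sigma$ in (5) proves (1) with the constants $\rho_1,\tau_1$.

For the comparison (2), put $\beta=\sqrt{(t-1)/t}$ and $D=2\beta-\delta(1+\beta^2)$. Then $t-1=\beta^2/(1-\beta^2)$ and $v=\beta/(1+\beta)$, so

$$2(1+\beta)^2\,(a^2,\ b,\ c^2)=\big(D,\ 2\beta\sqrt{1+\delta},\ \delta(1-\beta^2)\big).$$

Since $\delta<\beta$, we have $\delta(1-\beta^2)<D$. Also, $D\le2\beta(1-\delta)$ and $\delta D=\beta^2(1-\delta^2)-(\beta-\delta)^2$. Therefore

$$\rho_1^2=\frac{\delta^2(1-\beta^2)}{\beta^2(1-\delta^2)}\le\frac{\delta(1-\beta^2)}{D}=\frac{c^2}{a^2}<1,\qquad\frac b{a^2}\ge\frac{\sqrt{1+\delta}}{1-\delta}\ge\frac1{\sqrt{1-\delta}}.\qquad\square$$

### C. Proof of Theorem 2

For $p>1$, take $f(z)=\|Az\|_p/m$, which is differentiable wherever it is nonzero. Put $C=m^{1/p-1}C_1$. Since $m^{1/p-1}\|y\|_1\le\|y\|_p\le\|y\|_1$ on $\mathbb R^m$, the RUBP gives

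$$C\|z\|_2\le f(z)\le C_2\|z\|_2\qquad\text{whenever }|\operatorname{supp}(z)|\le s.$$

For $T$ and $z$ as in (4), put $g=(\nabla f(z))_T$. By (3),

$$\|g\|_2^2=\langle\nabla f(z),g\rangle\le f(g)\le C_2\|g\|_2.$$

Thus $\|g\|_2\le C_2$, and (4) holds with $\kappa=C_2/C$. Taking $x=\sigma$ in (5) and letting $p\downarrow1$ gives

$$\sum_{i\le k}\sigma_i(X)\le\rho_2\sum_{i>k}\sigma_i(X)+\frac{\sqrt k}{mC_1}\|\mathcal A(X)\|_1.$$

Now (1) follows from $\|\mathcal A(X)\|_1\le\sqrt m\,\|\mathcal A(X)\|_2$. The inequality $\rho_2^2<\gamma^2/t$ is a rearrangement of $\gamma^2<t$. $\square$

*Remark:* The vector result in [3] bounds the Euclidean norm of the leading entries, and the same argument gives this form too. In Lemma 1, replace $\sum_{i\le k}x_i$ by $\langle\alpha,x\rangle$, where $\alpha$ is supported in $\{1,\dots,k\}$ and $\|\alpha\|_2^2=k$. Then $\lambda>0$ because $\Phi(\alpha)>0$, we get $w_i=\alpha_i$ for $i\le k$, and the rest of the proof is unchanged. Maximizing over $\alpha$ shows that both theorems hold with the left side of (1) increased to $\big(k\sum_{i\le k}\sigma_i(X)^2\big)^{1/2}$.

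## V. Conclusion

Both theorems of [1] follow, with improved constants, from the first-order conditions of one maximization problem. The count (7) replaces the tail splitting, the polytope lemma, the averaging identity with its tuned parameter, and the final quadratic inequality of the earlier method. It also shows that the two thresholds are the same condition $\kappa^2<t$, with $\kappa=1/\sqrt{1-\delta^2}$ for the RRIP and $\kappa=C_2/C_1$ for the RUBP.
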